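\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\info}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\algoname}{\textsf{MAT}}

\begin{document}
\title{Nearly Instance-Optimal Non-Parametric Active Peak Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\sloppy
\maketitle

\begin{abstract}
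The problem of locating the peak of an $n\times n$ unimodal energy field from actively chosen noisy measurements is studied. For rank-one fields, and under an unproved assumption on matrix completion, Narayanamurthy and Mitra bound the squared localization error, averaged over $m$ measurements, by $O(\log^2m/m)$. Here a parameter-free algorithm is shown to have error $O(1/m)$ on every unimodal field with a unique peak, of any rank, with an explicit constant. On every non-negative rank-one field, this constant is within a factor polylogarithmic in $n$ of that of an oracle that knows the field up to the order of its rows and columns. For log-concave factors and bounded peak signal-to-noise ratio, the oracle's constant is determined in closed form up to universal factors. On this class the algorithm loses only a factor $O(\log\log n)$, and this loss is proved to be unavoidable.
\end{abstract}

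\section{Introduction}

This paper concerns the search for the maximum of a unimodal function on a grid when every evaluation is noisy. The motivating application is source localization without a propagation model: one knows that the received energy decays away from the source, but not how it decays.

Unimodality was used for passive localization in \cite{chenmitra} and for active localization in \cite{choudhary}, in both cases through low-rank matrix methods. Our starting point is the work of Narayanamurthy and Mitra \cite{nm}, who combine matrix completion with an optimistic sampling rule. Their main result \cite[Theorem 2.2]{nm} bounds the time-averaged squared localization error by $\log^2m/m$ times a sum of inverse gaps over all $n^2$ cells. It is stated for rank-one fields, rests on an assumed distribution for the completed matrix \cite[Assumption 2.4]{nm}, and has no accompanying lower bound.

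The bandit literature settles the dependence on $m$ alone. On strictly unimodal fields, regret-optimal algorithms for unimodal and rank-one bandits \cite{combes,trinh} query $O(\log m)$ times away from the peak. Even uniform sampling, with the best empirical cell as the estimate, errs with exponentially small probability \cite{bubeck} and so has average error $O(1/m)$. However, it samples every cell until the smallest gap is resolved, and its constant can be too large by a power of $n$. The real question is therefore how the error depends on the field. For unimodal functions of one variable there are guarantees for optimization without smoothness \cite{pentachotomy,cutkosky}, for identification with a fixed budget in terms of the gaps between adjacent arms \cite{ghosh}, and for identification with a fixed confidence, with optimality as the confidence tends to one \cite{poiani}. Fixed-confidence guarantees can be made anytime at a logarithmic cost \cite{balagopalan}. Local minimax rates for the optimization error are known for smooth functions \cite{wang}. To our knowledge, none of these results determines the best possible localization error for a given two-dimensional field.

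We answer this question with a new algorithm, Multiscale Active Trimming (\algoname{}). Our contributions are as follows.
\begin{enumerate}
\item We bound the error criterion of \cite{nm} by $C\Psi^+(\bH)/m$ for every $m$, where $\Psi^+$ is an explicit function of the field $\bH$. No assumption on rank or on matrix completion is made. The algorithm knows neither $m$, nor the noise level, nor anything about $\bH$ beyond unimodality.
\item We prove a lower bound for \emph{every} field in the rank-one class of \cite{nm}. It matches the upper bound up to a factor $O(\log^3n\log\log n)$.
\item For log-concave factors, which include Gaussian and Laplacian fields, and bounded peak signal-to-noise ratio, we find the oracle error up to constants. We show that the price of not knowing the field is exactly of order $\log\log n$.
\end{enumerate}

Several ingredients are borrowed. Interval trimming comes from \cite{yumannor,pentachotomy}, and confidence levels that depend on the ratio of sample size to budget come from \cite{moss}. Our detection step combines dyadic scanning \cite{adh} with the elimination schemes of \cite{evendar,haupt}. Comparison with an oracle that knows the instance up to permutation is standard in best-arm identification \cite{simulator}. Mixing over scales to force an iterated logarithm goes back to passive testing \cite{spokoiny}; we carry that argument over to active sampling by means of a maximal inequality.

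\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. A \emph{scale} is a power of two in $[n]$, including $1$, and $\bar n$ is the largest scale. An interval is a set of consecutive integers, and a rectangle is a product of two intervals. The $k$-th largest entry of a vector $\bu$ is $u_{(k)}$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\TV$ is total variation distance. The letters $c,C$ stand for positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Problem Setting, Algorithm, and Main Result}

\subsection{Problem Setting}
The energy field is an unknown matrix $\bH\in\R^{n\times n}$. We use the notion of unimodality from \cite{nm}, and require a unique peak so that the source is identifiable.

\begin{definition}[Unimodality]
The matrix $\bH$ is unimodal with peak $\bc^\ast=(i^\ast,j^\ast)$ if $\bc^\ast$ is its unique maximizer, every column is non-decreasing up to row $i^\ast$ and non-increasing from there on, and every row is non-decreasing up to column $j^\ast$ and non-increasing from there on.
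\end{definition}

At time $t=1,2,\dots$, a possibly randomized algorithm $\mathsf A$ uses its first $t-1$ measurements to announce an estimate $\hat\bc_t$ and to choose a cell $\x_t\in[n]^2$. It then observes
\begin{align}\label{eq:model}
Y_t=H_{\x_t}+z_t,\qquad z_t\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2),\quad \sigma\ge0 .
\end{align}
A cell may be measured repeatedly, with fresh noise. The pseudocode of \cite{nm} visits each cell at most once, whereas its analysis treats successive estimates as independent bandit rewards. When $\sigma>0$, the error cannot tend to zero without fresh noise. As in the bound of \cite{nm}, distances are in grid units. Define the \emph{risk}
\[
\risk(\mathsf A,\bH):=\sum_{t=1}^\infty\ep\|\hat\bc_t-\bc^\ast\|^2 .
\]
The criterion of \cite{nm}, namely $\ep[\frac1m\sum_{t\le m}\|\hat\bc_t-\bc^\ast\|^2]$, is at most $\risk/m$ for all $m$, and $m$ times the criterion increases to $\risk$. Thus $\risk$ is exactly the best constant in a $1/m$ bound.

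\subsection{MAT Algorithm}
\algoname{} keeps a rectangle $I\times J$ that should contain the peak, and shrinks it using one observation: if $i>q$ and $H_{i,j}>H_{q,j}$ for some $j$, then $i^\ast>q$. The cells at which such a difference is visible may form a small patch whose position, width and height are all unknown. We first describe how to detect such a patch.

\textbf{Multiscale Scan:} Suppose that probing a point of $[0,1)^2$ returns a random value in $[-1,1]$. A \emph{tile} of \emph{shape} $\kappa=(k_1,k_2)$ is one of the $2^k$ dyadic $2^{-k_1}\times2^{-k_2}$ boxes in $[0,1)^2$, where $k=k_1+k_2$. Give this shape the weight $\pi_\kappa=(k+1)^{-3}$, so that $\sum_\kappa\pi_\kappa<2$. For a power of two $N$ and $\eta\in(0,1]$, the test $\textsc{Scan}(N,\eta)$ treats all shapes with $2^k\le N$ as follows.
\begin{enumerate}
\item Probe $N$ independent uniform points, shared by all shapes. Score each tile by $2^k/N$ times the sum of the values observed in it. For each shape, keep the $\lceil2^k\pi_\kappa\rceil$ best tiles.
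\item For each shape, run rounds $j=1,2,\dots$ while more than one tile survives. In round $j$, probe $2^{j-k}N$ new uniform points in each survivor, and keep the quarter (rounded up) with the best averages.
\item For each shape, probe $2^{-k}N$ new uniform points in the last tile. Accept if, for some shape, their average exceeds $\big(2^{k+1}N^{-1}\log\frac{2}{\pi_\kappa\eta}\big)^{1/2}$.
\end{enumerate}
This takes at most $21N$ probes (Lemma \ref{lem:scan}). We pad it to exactly $21N$.

\textbf{Trimming:} Let $|I|\ge2$. Let $I_-$ and $I_+$ consist of the first and the last $\lceil|I|/4\rceil$ elements of $I$, and put $q_-=\max I_-$ and $q_+=\min I_+$. Let $\tilde I$ be $I$ extended by $|I|$ on each side and intersected with $[n]$, and define $\tilde J$ likewise. Consider the windows
\[
X_-=\{i\in\tilde I:i>q_-\}\times\tilde J,\qquad X_+=\{i\in\tilde I:i<q_+\}\times\tilde J .
\]
Identify $X_\pm$ with $[0,1)^2$ by rescaling each axis. To probe a point in cell $(i,j)$, measure $(i,j)$ and $(q_\pm,j)$, and return the sign of the first measurement minus the second. Given a budget $B$, the routine $\textsc{Trim}(I)$ runs, for $N=1,2,4,\dots$, the test $\textsc{Scan}(N,(N/B)^4)$ on $X_-$ and then on $X_+$. At the first acceptance it deletes the corresponding set $I_\pm$ from $I$ and returns. The routine $\textsc{Trim}(J)$ is the same with rows and columns exchanged.

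\textbf{Scheduling:} One coordinate may become easy to locate only after the other has been narrowed down. \algoname{} therefore alternates between them in slots of doubling length, as shown in Algorithm \ref{algo}. A call still running at the end of its slot or epoch is abandoned. Unused time, including a slot whose interval is a single point, is filled with dummy measurements. The first estimate $\hat\bc_1$ is any cell.

\begin{algorithm}[t]
\caption{Multiscale Active Trimming (\algoname{})}\label{algo}
\begin{algorithmic}[1]
\For{epoch $B=1,2,4,\dots$} \Comment{Uses measurements $B,\dots,2B-1$}
\State $I\gets[n]$, $J\gets[n]$
\For{phase $D=\bar n,\bar n/2,\dots,2$} \Comment{Stop when the epoch runs out}
\State $M\gets1$
\While{$\max(|I|,|J|)>4D-7$}
\State Call $\textsc{Trim}(I)$ repeatedly for a slot of $M$ measurements
\State Call $\textsc{Trim}(J)$ repeatedly for a slot of $M$ measurements
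\State $M\gets2M$
\EndWhile
\EndFor
\State Announce a point of $I\times J$ as $\hat\bc_t$ for $2B\le t<4B$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main Result and Proof Sketch}
Let $\phi(x)=\min(1,x^2/\sigma^2)$ for $x>0$ and $\phi(x)=0$ for $x\le0$. Write $b=H_{i^\ast,j^\ast}$, and let $\Delta^u_k=b-H_{k,j^\ast}$ and $\Delta^v_l=b-H_{i^\ast,l}$ be the gaps along the column and the row of the peak.

Our measure of difficulty is the length of a shortest path through pairs of scales. A \emph{row step} $e$ leads from $(r,\rho)$ to $(r/2,\rho)$, where $r\ge2$. A \emph{witness} for it is a rectangle $W=W_1\times W_2\subseteq[n]^2$ that contains $\bc^\ast$ and has $|W_1|\le r$ and $|W_2|\le\rho$. Given a witness, set
\begin{gather*}
\delta_e=\min\{H_{i,j}-H_{k,j}:(i,j)\in W,\ k\in[n],\ |k-i^\ast|\ge r-1\}\qquad(\min\emptyset=\infty),\\
K_e=\frac{r\rho}{|W|},\qquad T_e=\frac{K_e}{\phi(\delta_e)},\qquad D_e=\max(r,\rho),\qquad \ell_e=\log\log\frac{16K_eD_e}{r_e},
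\end{gather*}
where $r_e$ is the scale being halved. Column steps are defined by transposition. Informally, $T_e$ is the time needed to notice a patch of relative area $1/K_e$ and contrast $\delta_e$, and $D_e^2$ is the squared error paid in the meantime. A \emph{plan} is a sequence of steps from $(\bar n,\bar n)$ to $(1,1)$, each with a witness. Define
\[
\Psi(\bH)=\min_{\text{plans}}\sum_eD_e^2T_e,\qquad \Psi^+(\bH)=\min_{\text{plans}}\sum_eD_e^2T_e\ell_e .
\]
Note that $1\le\ell_e\le\log\log(16n^2)$.

\begin{theorem}[Sequential Sampling]\label{thm:main}
For every unimodal $\bH$, every $\sigma\ge0$ and every $m\ge1$, the estimates of \algoname{} satisfy
\[
\ep\left[\frac1m\sum_{t=1}^m\|\hat\bc_t-\bc^\ast\|^2\right]\le\frac{C\,\Psi^+(\bH)}{m}\le C\log\log(16n^2)\,\frac{\Psi(\bH)}{m}.
\]
Moreover,
\begin{align}\label{eq:crude}
\Psi(\bH)\le C\sum_{k\ne i^\ast}\frac{|k-i^\ast|^3}{\phi(\Delta^u_k)}+C\sum_{l\ne j^\ast}\frac{|l-j^\ast|^3}{\phi(\Delta^v_l)}<\infty .
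\end{align}
\end{theorem}

To judge this bound, let $\orb(\bH)$ be the set of unimodal matrices obtained by permuting the rows and the columns of $\bH$. The \emph{oracle risk}
\[
\risk^\ast(\bH):=\inf_{\mathsf A}\max_{\bH'\in\orb(\bH)}\risk(\mathsf A,\bH')
\]
is the best guarantee available to an algorithm that is told $\sigma$ and all entries of the field, but not the order of the rows and columns. We also define a search term and a refinement term,
\[
\Lambda_0=\frac{\sigma^2n^4}{\|\bH\|_F^2},\qquad
\Lambda_1=\sigma^2\sum_{k\ne i^\ast}\frac{|k-i^\ast|}{(\Delta^u_k)^2}+\sigma^2\sum_{l\ne j^\ast}\frac{|l-j^\ast|}{(\Delta^v_l)^2}.
\]
A non-negative rank-one unimodal field can be written as $\bH=b\,\bu\bv^\intercal$, with $\bu,\bv\ge0$ and $u_{i^\ast}=v_{j^\ast}=1$. We call it \emph{log-concave} if $\log u_k$ and $\log v_k$ are concave in $k$, the value $-\infty$ being allowed.

\begin{theorem}[Instance Optimality]\label{thm:lower}
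For every non-negative rank-one unimodal $\bH$, we have $\risk^\ast(\bH)\ge c(\Lambda_0+\Lambda_1)$ and
\[
\max_{\bH'\in\orb(\bH)}\Psi(\bH')\le C\log^3(2n)\,\risk^\ast(\bH).
\]
\end{theorem}

\begin{theorem}[Log-Concave Fields]\label{thm:logconcave}
Let $\sigma>0$, and let $\mathcal C$ be the class of log-concave fields with $b\le\sigma$.
\begin{enumerate}
\item Every $\bH\in\mathcal C$ has $\risk^\ast(\bH)\asymp\Lambda_0+\Lambda_1$.
\item For every $\bH\in\mathcal C$, with $\nu=b^2n^2/\|\bH\|_F^2\in[1,n^2]$,
\[
\max_{\bH'\in\orb(\bH)}\risk(\algoname,\bH')\le C\big(\Lambda_0\log\log(16\nu)+\Lambda_1\big).
\]
\item If $n$ exceeds a universal constant, then for every algorithm $\mathsf A$ there is an $\bH\in\mathcal C$ with
\[
\risk(\mathsf A,\bH)\ge c\,(\log\log n)\,\risk^\ast(\bH).
\]
This field can be taken to be Gaussian, and it can be taken to be Laplacian.
\end{enumerate}
Consequently $\inf_{\mathsf A}\sup_{\bH\in\mathcal C}\risk(\mathsf A,\bH)/\risk^\ast(\bH)\asymp\log\log n$ for such $n$, and \algoname{} attains this order.
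\end{theorem}

If $b>\sigma$, the upper bounds in items 1 and 2 hold with $b$ in place of $\sigma$. They therefore keep their order at any bounded peak signal-to-noise ratio.

\textbf{Proof Sketch:} The upper bound rests on the following guarantee for the scan.

\begin{lemma}[Multiscale Scan]\label{lem:scan}
Suppose that a probe at $\omega$ returns an independent value in $[-1,1]$ with mean $\mu(\omega)$. Then $\textsc{Scan}(N,\eta)$ needs at most $21N$ probes, and the following hold.
\begin{enumerate}
\item If $\mu\le0$ everywhere, it accepts with probability at most $\eta$.
\item If $\mu\ge\beta>0$ on a tile of shape $\kappa$ and area $2^{-k}$, and $N\ge C_12^k\beta^{-2}\log\frac2{\pi_\kappa\eta}$, it accepts with probability at least $1-\eta$. Here $C_1$ is universal.
\end{enumerate}
The same is true if the scan uses a single shape, with weight $1$.
\end{lemma}

Because the first round is shared, the weight of the shape enters only through its logarithm. Because the later rounds are adaptive, no union bound over positions is needed. We then show that the alternating slots keep pace with every plan at once. With the confidence levels $(N/B)^4$, an epoch of length $B$ fails to reach a scale of cost $S$ with probability $O((S/B)^2)$. These failures cost $O(S)$ time in total, so no logarithm of $m$ appears.

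For Theorem \ref{thm:lower}, we hide the largest entries of $\bu$ and $\bv$ in nested random blocks, which makes all scales hard under a single prior. For item 3 of Theorem \ref{thm:logconcave}, we mix about $\log n$ fields of equal energy and different widths. Their stopped likelihood ratios are nearly uncorrelated, and a maximal inequality shows that no sampling rule can trigger the stopping at more than a small fraction of the locations. Complete proofs are in the Appendix.

\begin{corollary}[Special Cases]\label{cor}
Let $1\le w\le n$ and $0<b\le\sigma$.
\begin{enumerate}
\item For the Gaussian field $H_{\x}=b\exp(-\|\x-\bc^\ast\|^2/w^2)$,
\[
\risk^\ast(\bH)\asymp\frac{\sigma^2}{b^2}\left(\frac{n^4}{w^2}+w^4\right).
\]
\item For the Laplacian field $H_{\x}=b\exp(-\|\x-\bc^\ast\|_1/w)$,
\[
\risk^\ast(\bH)\asymp\frac{\sigma^2}{b^2}\left(\frac{n^4}{w^2}+w^2\log(2w)\right).
\]
\end{enumerate}
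In both cases the risk of \algoname{} obeys the same upper bound, with the term $n^4/w^2$ multiplied by $\log\log(16n/w)$.
\end{corollary}

\textbf{Discussion:} The bound of \cite[Theorem 2.2]{nm} is
\[
C\sum_{k,l}\frac{\gamma^u_{k,l}\,\gamma^v_{k,l}}{(\Delta^u_{k|l})^2(\Delta^v_{l|k})^2}\,\|(k,l)-\bc^\ast\|^2\,\frac{\log^2m}{m},
\]
where $\Delta^u_{k|l}=H_{i^\ast,l}-H_{k,l}$, $\Delta^v_{l|k}=H_{k,j^\ast}-H_{k,l}$, $\gamma^u_{k,l}\ge2b\Delta^u_{k|l}$ and $\gamma^v_{k,l}\ge2b\Delta^v_{l|k}$. The terms with $k=i^\ast$ or $l=j^\ast$ have a zero denominator, and we discard them for the comparison. Take $w=n$ and $b=\sigma$, and let $p=2$ for the Gaussian field and $p=1$ for the Laplacian field. The summand at offset $(x,y)$ from the peak is then at least $n^{2p}(x^2+y^2)/|xy|^p$, which gives the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Bound of \cite{nm} is at least & \algoname{} (matches the oracle)\\\hline
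Gaussian & $n^5\log^2m/m$ & $n^4/m$\\
Laplacian & $n^4\log n\,\log^2m/m$ & $n^2\log n/m$
\end{tabular}
\end{center}
The corollary also separates two effects of the spread. A narrow field is hard to find, while a wide, smooth field is hard to resolve. At a fixed peak height, the Gaussian oracle risk has its smallest order at $w\asymp n^{2/3}$.

\section{Conclusions and Future Work}
We showed that \algoname{} locates the peak of any unimodal field with average squared error $O(\Psi^+(\bH)/m)$. This matches the permutation oracle up to polylogarithmic factors in $n$ on every non-negative rank-one field. On log-concave fields with bounded peak signal-to-noise ratio, the factor is $\log\log n$ and cannot be improved. Three questions remain: (i) the exact logarithmic factor for general rank-one fields; (ii) instance-wise lower bounds for fields of higher rank; and (iii) a practical version of the algorithm, since we have neither optimized its constants nor tested it numerically.

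\appendix
\section{Proof Details}

\subsection{The scan and a single cut}

\begin{proof}[Proof of Lemma \ref{lem:scan}]
Round $j$ for shape $\kappa$ starts with $\lceil2^k\pi_\kappa4^{1-j}\rceil$ tiles. It is run only if this number is at least $2$, in which case rounding at most doubles it. The round thus uses at most $8\pi_\kappa2^{-j}N$ probes, and stage 2 uses at most $16N$ in all. Stage 3 uses at most $\sum_{k\ge0}(k+1)2^{-k}N=4N$. The total is at most $21N$.

\textbf{Item 1:} Stage 3 uses new probes. By Hoeffding's inequality, shape $\kappa$ causes acceptance with probability at most $\pi_\kappa\eta/2$. Sum over the shapes.

\textbf{Item 2:} Call the average of $\mu$ over a tile its value. Consider a selection that keeps the top-scoring tiles, and at least a fraction $f$ of them. Suppose that each score is \emph{inaccurate}, meaning at distance at least $\epsilon/2$ from the value, with probability at most $q$. If the largest value present drops by more than $\epsilon$, then either a fixed tile of largest value is inaccurate or all kept tiles are. By Markov's inequality, this has probability at most $q+q/f$.

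Put $x=2^{-k}N\beta^2$, which is at least $1$ for large $C_1$. In stage 1, a score is an unbiased average of $N$ independent variables whose absolute values and second moments are at most $2^k$. By Bernstein's inequality we may take $\epsilon=\beta/4$, $q=2e^{-cx}$ and $f=\pi_\kappa$. In round $j$ of stage 2, conditionally on the past, Hoeffding's inequality lets us take $\epsilon=(4/5)^j\beta/16$, $q=2\exp(-cx(32/25)^j)$ and $f=1/4$. The tolerances sum to at most $\beta/2$. Hence the last tile of shape $\kappa$ has value at least $\beta/2$, except with probability $C\pi_\kappa^{-1}e^{-cx}$. If $C_1\ge32$, the threshold in stage 3 is at most $\beta/4$, and such a tile misses it with probability at most $e^{-x/32}$. The total failure probability is at most $\eta$ when $C_1$ is large.
\end{proof}

Call a row step $e$ from $(r,\rho)$ \emph{applicable} to $I\times J$ if
\[
\bc^\ast\in I\times J,\qquad 4r-6\le|I|\le8r-7,\qquad |J|\le8\rho-7 .
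\]
As $r$ runs over the scales $2,4,\dots,\bar n$, the ranges $[4r-6,8r-7]$ partition the integers from $2$ to $8\bar n-7\ge n$. This definition and the next lemma apply to column steps by transposition.

\begin{lemma}[One Cut]\label{lem:cut}
Consider the scans of $X_-$ and $X_+$ with parameters $(N,\eta)$.
\begin{enumerate}
\item A scan whose acceptance would delete $i^\ast$ accepts with probability at most $\eta$.
\item Suppose that a row step $e$ is applicable and $N\ge C_2T_e\big(\log\log(16K_e)+\log(1/\eta)\big)$, where $C_2$ is universal. Then one of the two scans, determined by $I$ and $i^\ast$ and called \emph{favorable}, accepts with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A probe at $(i,j)$ has mean $\operatorname{erf}(d/2\sigma)$, where $d=H_{i,j}-H_{q_\pm,j}$; for $\sigma=0$ the mean is the sign of $d$. It is non-positive for $d\le0$. For $d>0$ it is at least $\frac12\sqrt{\phi(d)}$, by concavity and $\operatorname{erf}(1/2)>1/2$. If $i^\ast\le q_-$, unimodality gives $d\le0$ throughout $X_-$. The same holds on $X_+$ if $i^\ast\ge q_+$. Item 1 now follows from Lemma \ref{lem:scan}.

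For item 2, note that $q_+-q_-=|I|+1-2\lceil|I|/4\rceil\ge(|I|-1)/2$. So the larger of the integers $i^\ast-q_-$ and $q_+-i^\ast$ is at least $(4r-7)/4$, and hence at least $r-1$. By symmetry, let it be $i^\ast-q_-$. Since $T_e<\infty$, we have $\delta_e>0$, so $q_-\notin W_1$ and $W_1\subseteq\{i>q_-\}$. Also $W_1\subseteq\tilde I$, because $i^\ast\in W_1\cap I$ and $|W_1|\le r\le|I|$. Choose an interval $W_2'\subseteq W_2$ that contains $j^\ast$ and has length $\min(|W_2|,|J|)$. Then $W_2'\subseteq\tilde J$.

Thus $W_1\times W_2'$ lies in $X_-$, and probes in it have mean at least $\beta=\frac12\sqrt{\phi(\delta_e)}$. Its relative area is at least
\[
\frac{|W_1||W_2'|}{9|I||J|}\ge\frac{1}{576K_e}.
\]
A half-open subinterval of $[0,1)$ of length $a$ contains a dyadic interval whose length is the power of two in $(a/4,a/2]$. So our rectangle contains a tile with $2^k\le16\cdot576K_e$, whose shape is determined by $|W_1|$, $|W_2'|$ and the side lengths of $X_-$. This shape has $\log(2/\pi_\kappa)\le C\log\log(16K_e)$, and Lemma \ref{lem:scan} applies.
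\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove \eqref{eq:crude}. Always halve the larger of the two scales, and use the witness $\{\bc^\ast\}$. A row step then has $D_e^2T_e\le r^4/\phi(\delta_e)$. If $\delta_e$ is finite, it is the gap of a row at distance $r-1$ from $i^\ast$. The $r/2$ rows on the same side at distances $r/2,\dots,r-1$ have gaps at most $\delta_e$, so they contribute at least $r^4/(16\phi(\delta_e))$ to the first sum in \eqref{eq:crude}. Different scales use disjoint rows, and columns are treated alike. The steps with $\delta_e=\infty$ cost at most $Cn^4\le C\sum_k|k-i^\ast|^3$ in total. This proves \eqref{eq:crude}.

Now fix a plan that attains $\Psi^+(\bH)$. For a scale $D\ge2$, say that epoch $B$ \emph{fails at $D$} unless it completes phase $D$ with $\bc^\ast\in I\times J$. Let $E$ be the set of steps with $D_e\ge D$, and put
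\[
g_e=1+\log_2(D_e/D),\qquad S_D=\sum_{e\in E}g_e^2T_e\ell_e .
\]
We claim that
\begin{align}\label{eq:tail}
\Pr(\text{epoch $B$ fails at $D$})\le C(S_D/B)^2 .
\end{align}
Put $y=\sqrt{B/S_D}$. We may assume that $y$ exceeds a large constant, as \eqref{eq:tail} is otherwise trivial.

\textbf{Step 1: Sample sizes.} For $e\in E$, set
\[
\alpha_e=\frac{D/D_e}{(1+\log_2(D_e/r_e))^2},\qquad h_e=\alpha_eS_D+g_eT_e\ell_e\ge1 .
\]
At most two steps share the same pair $(D_e,r_e)$. Hence
$\sum_Eg_e\alpha_e\le2\sum_{j\ge0}(1+j)2^{-j}\sum_{i\ge1}i^{-2}\le16$, and $\sum_Eg_eh_e\le17S_D$. Also $\log(1/\alpha_e)\le Cg_e\ell_e$.

Let $N_e$ be the least power of two that is at least $C_3yh_e$, where $C_3\ge1$. Then $B/N_e\le y/\alpha_e$. For a large universal $C_3$, it follows that
\begin{align}\label{eq:enough}
C_2T_e\big(\log\log(16K_e)+4\log(B/N_e)\big)\le Cy\,g_eT_e\ell_e\le N_e .
\end{align}
Moreover,
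\begin{align}\label{eq:s}
s:=2^{14}\sum_{e\in E}g_eN_e\le CyS_D=CB/y\le B .
\end{align}

\textbf{Step 2: Bad events.} A scan takes exactly $42N$ measurements. So it is known at its start whether, and when, it will be completed. Call a completed scan \emph{key} for $e\in E$ if it acts on the coordinate halved by $e$, starts while $e$ is applicable, is favorable, and has $N=N_e$. By \eqref{eq:enough} and Lemma \ref{lem:cut}, a key scan rejects with conditional probability at most $(N_e/B)^4$.

Every cut multiplies the length of the interval by at most $3/4$, and $(3/4)^6(8r-7)<4r-6$ for $r\ge2$. So after six cuts of this coordinate made while $e$ is applicable, $e$ is never applicable again in the epoch. The first rejecting key scan for $e$, if there is one, is therefore among the first six. The probability that some key scan rejects is at most $6\sum_E(N_e/B)^4\le6(s/B)^4$.

The parameters $N$ of the scans completed within the first $s$ measurements of the epoch sum to at most $s$. By Lemma \ref{lem:cut}, the probability that one of them deletes $i^\ast$ or $j^\ast$ is at most $\ep\sum(N/B)^4\le(s/B)^4$. By \eqref{eq:s}, the two bad events together have probability at most $Cy^{-4}=C(S_D/B)^2$.

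\textbf{Step 3: Running time.} Assume that neither bad event occurs. Then $\bc^\ast\in I\times J$ during the first $s$ measurements, and it suffices to show that phase $D$ ends within this time. A call to \textsc{Trim} on the coordinate of an applicable step $e\in E$ makes a cut within $2\cdot42\cdot(1+2+\dots+N_e)\le168N_e$ measurements, unless it is abandoned. Six such cuts take at most $1008N_e$ measurements.

Fix a phase $D'\ge D$. Throughout it, $|I|,|J|\le8D'-7$. By symmetry, suppose that the last step of the plan with $D_e=D'$ is a row step. It goes from $(D',\rho)$ to $(D'/2,\rho)$, with $\rho\le D'/2$. The column steps before it halve the scales $\bar n,\dots,2\rho$, and all have row scale at least $D'$. So one of them is applicable whenever $|J|>8\rho-7$.

Let $M'$ be the least power of two that is at least $1008\sum_{e:D_e\ge D'}N_e$. Unless the phase has already ended, the column slot of length $M'$ brings $|J|$ down to at most $8\rho-7\le4D'-7$. From then on, the row step is applicable whenever $|I|>4D'-7$. The next row slot therefore brings $|I|$ down to at most $4D'-7$. In either order of the two coordinates, the phase ends by the iteration with $M=2M'$. It lasts at most
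\[
8M'\le2^{14}\sum_{e:D_e\ge D'}N_e
\]
measurements. Summing over $D'\ge D$ counts each $e\in E$ exactly $g_e$ times and gives $s$. This proves \eqref{eq:tail}.

\textbf{Step 4: Summation.} An epoch that fails at no scale announces $\bc^\ast$. Otherwise let $D$ be the largest scale at which it fails. At the start of phase $D$, the rectangle contains $\bc^\ast$ and has sides at most $8D$. Later rectangles lie inside it, so the squared error is at most $128D^2$. The output of epoch $B$ is used $2B$ times, and $B$ runs over powers of two. Hence
\[
\risk(\algoname,\bH)\le2n^2+C\sum_DD^2\sum_BB\min\{1,(S_D/B)^2\}\le2n^2+C\sum_DD^2S_D .
\]
Since $\sum_{D\le D_e}D^2(1+\log_2(D_e/D))^2\le CD_e^2$, the last sum is at most $C\Psi^+(\bH)$. The first step of the plan shows that $\Psi^+(\bH)\ge\bar n^2$, which absorbs the term $2n^2$.
\end{proof}

\subsection{The lower bound for rank-one fields}
Let $\bH=b\,\bu\bv^\intercal$. We begin with two facts about its sorted factors.

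First, let $\bH'=b\,\bu'\bv'^\intercal\in\orb(\bH)$. For every $k$, some interval containing the peak row carries $k$ largest entries of $\bu'$, and likewise for $\bv'$. Let $W(k,l)$ be the product of such intervals of lengths $k$ and $l$. An entry of $\bu'$ at distance at least $r-1$ from the peak is at most $u_{(r)}$. So for $k\le r$ and $l\le\rho$, the row step from $(r,\rho)$ with witness $W(k,l)$ has
\begin{align}\label{eq:witness}
K_e=\frac{r\rho}{kl},\qquad \delta_e\ge b\,(u_{(k)}-u_{(r)})\,v_{(l)} .
\end{align}

Second, summing over scales $r\ge2$,
\begin{align}\label{eq:layer}
\Lambda_1\asymp\frac{\sigma^2}{b^2}\sum_{r}r^2\left(\frac1{(1-u_{(r)})^2}+\frac1{(1-v_{(r)})^2}\right).
\end{align}
Indeed, for $\lambda>0$ the set $\{k:(1-u_k)^{-2}>\lambda\}$ is an interval that contains $i^\ast$, of length $a$, say. The scales with $(1-u_{(r)})^{-2}>\lambda$ are those with $r\le a$. The sum of $|k-i^\ast|$ over the interval and the sum of $r^2$ over scales $2\le r\le a$ both vanish if $a=1$, and both have order $a^2$ otherwise. Integrate over $\lambda$, and do the same for $\bv$.

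\begin{proof}[Proof of Theorem \ref{thm:lower}]
For scales $(r,\rho)\ne(1,1)$ and $D\ge2$, define
\begin{gather*}
\info(r,\rho)=\frac1{r\rho}\sum_{k\le r}\sum_{l\le\rho}\Big[\phi\big(b(u_{(k)}-u_{(r)})v_{(l)}\big)+\phi\big(b\,u_{(k)}(v_{(l)}-v_{(\rho)})\big)\Big]>0,\\
\tau_D=\max_{\max(r,\rho)=D}\frac1{\info(r,\rho)} .
\end{gather*}
We first show that
\begin{align}\label{eq:lower}
\risk^\ast(\bH)\ge c\sum_DD^2\tau_D .
\end{align}

\textbf{Step 1: The prior.} For each scale $r$, split $[\bar n]$ into consecutive blocks of length $r$. Let $I_r(\theta)$ be the block that contains $\theta\in[\bar n]$. We assign ranks to positions. Position $\theta$ has rank $1$. For each scale $r<\bar n$, the positions in $I_{2r}(\theta)\setminus I_r(\theta)$ have ranks $r+1,\dots,2r$, in order of increasing distance from $\theta$. A position $i>\bar n$ has rank $i$. Let $\bu^\theta$ carry $u_{(k)}$ at the position of rank $k$, and define $\bv^\theta$ in the same way.

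For every $k$, the positions of rank at most $k$ form an interval containing $\theta$. Hence $\bH^\bt=b\,\bu^{\theta_1}(\bv^{\theta_2})^\intercal$ belongs to $\orb(\bH)$ and has peak $\bt=(\theta_1,\theta_2)$. We draw $\bt$ uniformly from $[\bar n]^2$.

The rank of $i$ is at least $|i-\theta|+1$, and it exceeds $r$ if $i\notin I_r(\theta)$. So for any block $I$ of length $r$, any $i\in[n]$ and any non-increasing $f\ge0$,
\begin{align}\label{eq:rank}
\frac1r\sum_{\theta\in I}f(\mathrm{rank}_\theta(i))\le\frac2r\sum_{k\le r}f(k).
\end{align}

\textbf{Step 2: A reference field.} Fix $(r,\rho)$ with $\max(r,\rho)=D$. Condition on the blocks $I_r(\theta_1)$ and $I_\rho(\theta_2)$, and write $\ep_\bt$ for the average over their product. Let
\[
H^0_{i,j}=b\min(u^{\theta_1}_i,u_{(r)})\min(v^{\theta_2}_j,v_{(\rho)}).
\]
This field depends on $\bt$ only through the two blocks, and
\[
0\le H^\bt_{i,j}-H^0_{i,j}\le b\,(u^{\theta_1}_i-u_{(r)})_+\,v^{\theta_2}_j+b\,u^{\theta_1}_i\,(v^{\theta_2}_j-v_{(\rho)})_+ .
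\]
Use $\phi(x+y)\le2\phi(x)+2\phi(y)$ and apply \eqref{eq:rank} in each coordinate. For every cell $\x$, this gives
\begin{align}\label{eq:info}
\ep_\bt\,\phi(H^\bt_\x-H^0_\x)\le8\,\info(r,\rho).
\end{align}

\textbf{Step 3: Indistinguishability.} Fix an algorithm and a time $t$ with $t-1\le1/(512\,\info(r,\rho))$. Let $P_\bt$ and $P_0$ be the laws of the history up to the announcement of $\hat\bc_t$ under $\bH^\bt$ and $\bH^0$. Put $a_\bt=\ep_0\sum_{s<t}\phi(H^\bt_{\x_s}-H^0_{\x_s})$. By \eqref{eq:info}, $\ep_\bt a_\bt\le1/64$.

Let $G$ be the set of cells where $H^\bt_\x-H^0_\x>\sigma$. Let $\tilde P_\bt$ be the law under the field that equals $\bH^0$ on $G$ and $\bH^\bt$ elsewhere. The chain rule gives $\mathrm{KL}(P_0\|\tilde P_\bt)\le a_\bt/2$, so $\TV(P_0,\tilde P_\bt)\le\sqrt{a_\bt}/2$ by Pinsker's inequality. The runs under $\tilde P_\bt$ and $P_\bt$ can be coupled to agree until $G$ is queried. That event has $P_0$-probability at most $a_\bt$, and hence $\tilde P_\bt$-probability at most $a_\bt+\sqrt{a_\bt}/2$. Therefore
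\[
\ep_\bt\TV(P_0,P_\bt)\le\ep_\bt\big(a_\bt+\sqrt{a_\bt}\big)\le\tfrac1{64}+\tfrac18<\tfrac14 .
\]
Any point of $\R^2$ is at distance at least $D/4$ from at least half of the possible $\bt$. Since $P_0$ does not depend on $\bt$, we get $\ep_\bt P_\bt(\|\hat\bc_t-\bt\|\ge D/4)\ge1/4$.

Now average over the blocks. Under the prior, the mean squared error at time $t$ is at least $D^2/64$ for every $D$ with $t-1\le\tau_D/512$. The largest such $D^2$ is at least $3/4$ of the sum of all of them. Each $D$ qualifies for at least $\tau_D/512$ values of $t$. Summing over $t$ proves \eqref{eq:lower}.

\textbf{Step 4: Consequences.} The first claim of the theorem is trivial for $\sigma=0$. For $\sigma>0$,
\[
\info(\bar n,\bar n)\le\frac{2\|\bH\|_F^2}{\sigma^2\bar n^2},\qquad \info(r,1)\le\frac{b^2(1-u_{(r)})^2}{\sigma^2},\qquad \info(1,r)\le\frac{b^2(1-v_{(r)})^2}{\sigma^2},
\]
so the claim follows from \eqref{eq:layer} and \eqref{eq:lower}.

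For the second claim, fix $\bH'\in\orb(\bH)$. Build a plan by always taking the step and the witness with the smallest $T_e$. At $(r,\rho)$, by \eqref{eq:witness} and its transpose, each of the two terms with index $(k,l)$ in the sum defining $\info(r,\rho)$ is at most $r\rho/(klT_e)$. (If $r=1$ or $\rho=1$, the terms that belong to the unavailable step vanish.) Hence
\[
T_e\le\frac{2(1+\log n)^2}{\info(r,\rho)}\le2(1+\log n)^2\tau_{D_e}.
\]
At most $1+\log_2n$ steps share a value of $D_e$. So $\Psi(\bH')\le C\log^3(2n)\sum_DD^2\tau_D$, and \eqref{eq:lower} completes the proof.
\end{proof}

\subsection{Log-concave fields}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}, items 1 and 2]
Let $w_u$ and $w_v$ be the numbers of entries of $\bu$ and $\bv$ that are at least $1/2$. An entry of $\bu$ at distance $w_u$ from $i^\ast$ is below $1/2$. By log-concavity, entries at distance at least $jw_u$ are at most $2^{-j}$, for $j=0,1,\dots$. Thus $\|\bu\|^2\le3w_u$, the same holds for $\bv$, and
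\begin{align}\label{eq:width}
n^2/(w_uw_v)\le9\nu .
\end{align}

For any integer $a\in[n]$, some entry at distance at least $(a-1)/2$ from $i^\ast$ is at least $u_{(a)}$. By log-concavity, the entries on that side at distances $0,\dots,\lfloor(a-1)/4\rfloor$ are at least $\sqrt{u_{(a)}}$. That is, $u_{(\lceil a/4\rceil)}\ge\sqrt{u_{(a)}}$.

For a row step from $(r,\rho)$, take the witness $W(k,l)$ with $k=\lceil\min(r,w_u)/4\rceil$ and $l=\min(\rho,w_v)$. Then $v_{(l)}\ge1/2$ and $u_{(k)}-u_{(r)}\ge(1-u_{(r)})/5$. For $r\le w_u$, the latter holds because $\sqrt x-x\ge(1-x)/5$ on $[1/2,1]$. For $r>w_u$, it holds because $u_{(k)}\ge2^{-1/2}$ and $u_{(r)}<1/2$. By \eqref{eq:witness} and $b\le\sigma$, for every $\bH'\in\orb(\bH)$,
\begin{align}\label{eq:lcstep}
K_e\le4\max\Big(1,\frac r{w_u}\Big)\max\Big(1,\frac\rho{w_v}\Big),\qquad T_e\le\frac{100\,\sigma^2K_e}{b^2(1-u_{(r)})^2}.
\end{align}
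(If $b>\sigma$, this holds with $b$ in place of $\sigma$.) Column steps are treated in the same way.

Let $r_0$ and $\rho_0$ be the largest scales not exceeding $w_u$ and $w_v$. The plan first moves from $(\bar n,\bar n)$ to $(r_0,\rho_0)$, in any order. Number these steps $j=0,1,\dots$. In a row step among them, $r>w_u$ and so $u_{(r)}<1/2$; likewise for a column step. The product $r\rho$ halves at each step. So \eqref{eq:width} and \eqref{eq:lcstep} give, for step $j$,
\begin{align}\label{eq:stage1}
K_e\le\frac{4r\rho}{r_0\rho_0}\le C2^{-j}\nu,\qquad \frac{D_e}{r_e}\le2^j,\qquad D_e^2T_e\le C2^{-j}\Lambda_0 .
\end{align}
In particular $\ell_e\le C\log\log(16\nu)$. From $(r_0,\rho_0)$ on, the plan always halves the larger scale. These steps have $D_e=r_e$, $K_e\le4$ and $\ell_e\le C$. By \eqref{eq:layer} and \eqref{eq:lcstep}, they cost at most $C\Lambda_1$ in total. Theorem \ref{thm:main} now gives item 2.

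The lower bound in item 1 is part of Theorem \ref{thm:lower}. For the upper bound, note that the path and the side lengths of the witnesses are the same for all $\bH'\in\orb(\bH)$, so the oracle knows them. It runs \algoname{} with one change. In $\textsc{Trim}(I)$, the length $|I|$ singles out the row step with $4r-6\le|I|\le8r-7$. Each scan then uses only the shape constructed for that step in the proof of Lemma \ref{lem:cut}, with weight $1$. It rejects if a rectangle of the required side lengths does not fit in the window, or if $2^k>N$. Columns are handled alike.

For this variant, Lemma \ref{lem:cut} holds with $1$ in place of $\log\log(16K_e)$. The proof of Theorem \ref{thm:main} uses $\ell_e\ge1$ only to dominate this term and $\log(1+\log_2(D_e/r_e))$. It therefore applies with $\ell_e=\log\log(16D_e/r_e)$. By \eqref{eq:stage1}, the risk of the variant is at most
\[
C\sum_{j\ge0}2^{-j}\log(j+4)\,\Lambda_0+C\Lambda_1\le C(\Lambda_0+\Lambda_1).\qedhere
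\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $p=2$ for the Gaussian field and $p=1$ for the Laplacian field. Both are log-concave, with $\|\bH\|_F^2\asymp b^2w^2$ and $\nu\asymp n^2/w^2$. The gap at distance $x$ from the peak has order $b\min(1,(x/w)^p)$. Along each axis, the grid extends a distance of order $n$ on at least one side of the peak. Hence
\[
\Lambda_0\asymp\frac{\sigma^2n^4}{b^2w^2},\qquad \Lambda_1\asymp\frac{\sigma^2}{b^2}\Big(n^2+w^{2p}\sum_{1\le x\le w}x^{1-2p}\Big).
\]
Since $n^2\le n^4/w^2$, items 1 and 2 of Theorem \ref{thm:logconcave} give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}, item 3]
Fix $p\in\{1,2\}$ and put $L=\lfloor\frac12\log_2n\rfloor$. For $j\in[L]$ and $\bt\in[n]^2$, define
\[
H^{j,\bt}_\x=\sigma2^{-j}\exp\big(-\|\x-\bt\|_p^p/2^{jp}\big).
\]
These fields lie in $\mathcal C$, and Corollary \ref{cor} gives $\risk^\ast(\bH^{j,\bt})\le C(n^4+2^{6j})\le Cn^4$. It suffices to show that, for uniform independent $j$ and $\bt$, the average risk of $\mathsf A$ is at least $cn^4\log L$.

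Fix $t$ and put $\lambda=\frac12\log L$. Let $P_0$ be the law of the history up to the announcement of $\hat\bc_t$ under the zero field. Let $\bar P_\bt$ be the average over $j$ of its laws under $\bH^{j,\bt}$.

\textbf{Step 1: Stopped likelihood ratios.} For fixed $\bt$, set
\begin{gather*}
a_{j,s}=H^{j,\bt}_{\x_s}/\sigma,\qquad Q_j(s)=2^{-j}\sum_{s'\le s}a_{j,s'},\qquad \tilde a_{j,s}=a_{j,s}\bm1\{Q_j(s)\le\lambda\},\\
Z_j=\exp\sum_{s<t}\Big(\tilde a_{j,s}Y_s/\sigma-\tilde a_{j,s}^2/2\Big).
\end{gather*}
The coefficient $\tilde a_{j,s}$ is determined before $Y_s$ is observed, so $\ep_0Z_j=1$. For $j\le j'$, the bound $a_{j',s}\le2^{-j'}$ gives
\[
\sum_{s<t}\tilde a_{j,s}\tilde a_{j',s}\le2^{-j'}\sum_{s<t}\tilde a_{j,s}\le2^{j-j'}\lambda .
\]
The product $Z_jZ_{j'}$ equals the exponential of the left side times the mean-one variable built in the same way from $\tilde a_{j,s}+\tilde a_{j',s}$. By convexity,
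\[
\ep_0Z_jZ_{j'}\le\exp(2^{-|j-j'|}\lambda)\le1+2^{-|j-j'|}e^\lambda .
\]
Hence $\bar Z=\frac1L\sum_jZ_j$ has variance at most $3e^\lambda/L=3/\sqrt L$ under $P_0$.

Let $U$ be the random set of $\bt$ for which $Q_j(t-1)>\lambda$ for some $j$. On the event $\bt\notin U$, we have $d\bar P_\bt/dP_0=\bar Z$. Therefore
\begin{align}\label{eq:tv}
\TV(P_0,\bar P_\bt)=\ep_0\Big(1-\frac{d\bar P_\bt}{dP_0}\Big)_+\le P_0(\bt\in U)+\sqrt3\,L^{-1/4}.
\end{align}

\textbf{Step 2: Few locations are stopped.} Consider the Hardy--Littlewood maximal function of the queries,
\[
\mathcal M(\bt)=\sup_{d=0,1,2,\dots}\frac{\#\{s<t:\|\x_s-\bt\|_\infty\le d\}}{(2d+1)^2}.
\]
If $k2^j\le\|\x_s-\bt\|_\infty<(k+1)2^j$ for an integer $k\ge0$, then $a_{j,s}\le2^{-j}e^{-k}$. So for every $j$,
\[
Q_j(t-1)\le4\sum_{k\ge0}(k+1)^2e^{-k}\,\mathcal M(\bt)\le C\mathcal M(\bt).
\]
Each $\bt\in U$ is thus the center of a square in $\mathbb Z^2$ that has received more than $\lambda/C$ queries per cell on average. Choose disjoint squares from this family greedily, in order of decreasing size. Their threefold enlargements cover $U$, and together the chosen squares contain fewer than $t$ queries. Hence $|U|\le Ct/\lambda$ for every sequence of queries.

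\textbf{Step 3: Conclusion.} The average of \eqref{eq:tv} over $\bt$ is at most $Ct/(\lambda n^2)+\sqrt3L^{-1/4}$. This is at most $1/4$ when $n$ is large and $t\le c\lambda n^2$. For large $n$, any point of $\R^2$ is at distance at least $n/4$ from at least half of the grid. So for all such $t$, the error is at least $n/4$ with probability at least $1/4$ under the prior. Summing over $t\le c\lambda n^2$ shows that the average risk is at least $cn^4\log L$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{chenmitra} J.~Chen and U.~Mitra, ``Unimodality-constrained matrix factorization for non-parametric source localization,'' arXiv:1711.07457, 2017.
\bibitem{choudhary} S.~Choudhary, N.~Kumar, S.~Narayanan, and U.~Mitra, ``Active target localization using low-rank matrix completion and unimodal regression,'' arXiv:1601.07254, 2016.
\bibitem{nm} P.~Narayanamurthy and U.~Mitra, ``Uncertainty-based non-parametric active peak detection,'' arXiv:2205.02376, 2022.
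\bibitem{combes} R.~Combes and A.~Prouti\`ere, ``Unimodal bandits: Regret lower bounds and optimal algorithms,'' in \emph{Proc. ICML}, 2014.
\bibitem{trinh} C.~Trinh, E.~Kaufmann, C.~Vernade, and R.~Combes, ``Solving Bernoulli rank-one bandits with unimodal Thompson sampling,'' in \emph{Proc. ALT}, 2020.
\bibitem{bubeck} S.~Bubeck, R.~Munos, and G.~Stoltz, ``Pure exploration in multi-armed bandits problems,'' in \emph{Proc. ALT}, 2009.
\bibitem{pentachotomy} R.~Combes and A.~Prouti\`ere, ``Unimodal bandits without smoothness,'' arXiv:1406.7447, 2014.
\bibitem{cutkosky} A.~Cutkosky, A.~Das, W.~Kong, C.~Lee, and R.~Sen, ``Blackbox optimization of unimodal functions,'' in \emph{Proc. UAI}, 2023.
\bibitem{ghosh} D.~Ghosh, M.~K. Hanawal, and N.~Zlatanov, ``Fixed budget best arm identification in unimodal bandits,'' \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{poiani} R.~Poiani, M.~Jourdan, E.~Kaufmann, and R.~Degenne, ``Best-arm identification in unimodal bandits,'' in \emph{Proc. AISTATS}, 2025.
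\bibitem{balagopalan} K.~Balagopalan, Y.~Li, Y.~Zhao, T.~Nguyen, A.~Daitche, H.~Nassif, and K.-S. Jun, ``Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors,'' arXiv:2602.03972, 2026.
\bibitem{wang} Y.~Wang, S.~Balakrishnan, and A.~Singh, ``Optimization of smooth functions with noisy observations: Local minimax rates,'' arXiv:1803.08586, 2018.
\bibitem{yumannor} J.~Y. Yu and S.~Mannor, ``Unimodal bandits,'' in \emph{Proc. ICML}, 2011.
\bibitem{moss} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.
\bibitem{adh} E.~Arias-Castro, D.~L. Donoho, and X.~Huo, ``Near-optimal detection of geometric objects by fast multiscale methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.
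\bibitem{haupt} J.~Haupt, R.~Castro, and R.~Nowak, ``Distilled sensing: Adaptive sampling for sparse detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{simulator} M.~Simchowitz, K.~Jamieson, and B.~Recht, ``The simulator: Understanding adaptive sampling in the moderate-confidence regime,'' in \emph{Proc. COLT}, 2017.
\bibitem{spokoiny} V.~G. Spokoiny, ``Adaptive hypothesis testing using wavelets,'' \emph{Ann. Statist.}, vol.~24, 1996.
\end{thebibliography}

\end{document}
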